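# Learning Wide Non-orthogonal One-hidden-layer ReLU Networks without Tensor Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the square loss of a one-hidden-layer ReLU network that is trained on Gaussian inputs to match a teacher of the same width $K$. This loss is known to have spurious local minima. We prove that they all disappear once the student also fits an affine function of the input. The result holds with high probability for teachers with uniformly random right singular vectors, spread-out singular values, and condition number below a constant independent of $K$ and of the dimension $d$. It covers i.i.d. Gaussian teachers of width up to $K=cd$. As a consequence, perturbed gradient descent on the empirical loss recovers such teachers from noisy labels in polynomial time, from random initialization and with no extra neurons.

## 1 Introduction

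A central question about neural networks is why gradient descent finds good weights from a random start. The standard test case has inputs $x_i\sim N(0,I_d)$ and labels

$$y_i=\sum_{j=1}^K\sigma(w_j^{*\top}x_i)+\epsilon_i,\qquad i\in[N],\tag{1.1}$$

where $\sigma(t)=\max\{t,0\}$ and the $\epsilon_i$ are i.i.d. centered noises, independent of the inputs, with variance at most $\nu^2$.

Zhang, Yu, Wang and Gu (2018) showed that gradient descent on the empirical square loss recovers $W^*=[w_1^*,\dots,w_K^*]$ after tensor initialization, and asked about random initialization. In their experiments $W^*$ has prescribed singular values and random singular vectors, and a random start succeeded for $K=5$. From $K=6$ on there is an obstruction: Safran and Shamir (2018) found spurious local minima for $6\le K\le20$, even for random teachers in high dimension.

We remove this obstruction by giving the student a linear skip connection $v$ and an output bias $\beta$:

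$$\widehat{\mathcal L}_N(W,v,\beta)=\frac1{2N}\sum_{i=1}^N\Big(\sum_{j=1}^K\sigma(w_j^\top x_i)+v^\top x_i+\beta-y_i\Big)^2.\tag{1.2}$$

Our contributions are as follows.

- For teachers with random singular vectors and condition number below a constant, every local minimum of the population version of (1.2) is global. The constant does not depend on $K$ or $d$, so the width may be proportional to the dimension.
- Perturbed gradient descent on (1.2), with a penalty that keeps neurons away from the origin, recovers $W^*$ in polynomial time.
- We give a method for finding negative curvature far smaller than the non-orthogonality of the teacher. Even for an orthonormal teacher, some saddles have negative curvature only of order $1/K$. Continuity arguments around that case therefore stop at condition number $1+1/\mathrm{poly}(K)$.

Section 2 reviews related work and Section 3 describes the setting. Sections 4 and 5 state and prove the results, and Section 6 concludes. The technical lemmas are proved in the appendices.

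**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for entrywise norms. Square brackets, as in $\psi[\Theta]$, apply a function entrywise. The *Schur test* says that $\|X\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

## 2 Related Work

Local recovery guarantees were given by Zhong et al. (2017) and Zhang et al. (2018). Li and Yuan (2017) treated teachers near a known matrix. Zhou, Ge and Jin (2021) proved local convergence with over-parameterization. They used the fact that fitting a linear term turns ReLU into the absolute value, and we use it too. Li, Ma and Zhang (2020) reached a fixed inverse-polynomial error for orthonormal teachers with polynomially many neurons. Ge, Lee and Ma (2018) obtained a benign landscape by designing a different objective. Zheng (2026) and Diakonikolas et al. (2026) learn all positive networks in polynomial time with specially designed algorithms.

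The spurious minima of the unmodified square loss were studied further by Arjevani and Field (2021), and by Huang, Loureiro and Sarao Mannelli (2026), who organize them by the number of anti-aligned neurons. Their absence is known for two neurons at an acute or right angle (Wu, Luo and Lee, 2018; Li, Li, Wu and Wang, 2026).

The closest work is Zimmermann et al. (2026). They show that a linear skip removes spurious minima when all teacher neurons lie in a plane, and that local minima lie in the teacher's span. Our teachers have rank up to a constant fraction of $d$.

Rotation tests for sums of fourth powers are classical in independent component analysis (Delfosse and Loubaton, 1995). Our saddle-escape argument is the coupling of Jin et al. (2017), with inexact gradients as in Yin et al. (2019).

## 3 Problem Setup and Algorithm

Write $w_i=a_i\theta_i$ and $w_j^*=a_j^*\theta_j^*$ with unit directions. Since $\sigma(t)=(t+|t|)/2$, the population version of (1.2) is, up to an additive constant,

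$$\mathcal L=\frac{E(W)}{2\pi}+\frac12\Big|v+\frac{(W-W^*)\mathbf 1}2\Big|^2+\frac12\Big(\beta+\frac{\sum_j(a_j-a_j^*)}{\sqrt{2\pi}}\Big)^2,\tag{3.1}$$

where $E=\frac\pi4\mathrm{Var}\big(\sum_j|w_j^\top x|-\sum_j|w_j^{*\top}x|\big)$. With $g(t)=\sqrt{1-t^2}+t\arcsin t-1$, the arc-cosine formula (Cho and Saul, 2009) gives

$$E=\frac12\sum_{i,k}a_ia_k\,g(\theta_i^\top\theta_k)-\sum_{i,j}a_ia_j^*\,g(\theta_i^\top\theta_j^*)+\text{const}.\tag{3.2}$$

The teacher is $W^*=Q_0\,\mathrm{diag}(\sigma_1,\dots,\sigma_K)\,Q^\top$. Here $\sigma_1\ge\dots\ge\sigma_K$ are fixed, $Q$ is Haar distributed on $O(K)$, and $Q_0\in\mathbb R^{d\times K}$ is any matrix with orthonormal columns.

The loss is not differentiable where a neuron vanishes. The algorithm therefore minimizes

$$\widehat{\mathcal J}=\widehat{\mathcal L}_N+\sum_j\mathcal R(a_j),\qquad\mathcal R(a)=400K^2(1/2-a)_+^3.$$

The penalty is zero near the teacher.

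**Algorithm 1** Perturbed Gradient Descent

**Input:** step size $\eta$, round length $T$, radii $r_1$ and $r_2$.

1. Set $z=(W,0,0)$, where the columns of $W$ are uniformly random unit vectors.
2. Draw $z^0$ uniformly from the ball of radius $r_1$ around $z$.
3. For $t=1,\dots,T$, set $z^t=z^{t-1}-\eta\nabla\widehat{\mathcal J}(z^{t-1})$.
4. If $\max_t|z^t-z^0|\ge r_2$, set $z=z^T$ and return to step 2.

**Output:** $\widehat W=W\,\mathrm{diag}(\mathrm{sign}(\mathbf 1+2W^\dagger v))$, where $z=(W,v,\beta)$.

## 4 Main Theory

**Definition 4.1.** A spectrum is *$(\kappa_0,\varsigma)$-admissible* if all $\sigma_j$ lie in $[\kappa_0^{-1},\kappa_0]$ and their empirical standard deviation is at least $\varsigma(\sigma_1-\sigma_K)$.

Equally spaced singular values satisfy the second condition with $\varsigma=1/4$.

**Theorem 4.2.** For every $\varsigma>0$ there is $\kappa_0>1$ with the following property. For all $K\le d$ and every $(\kappa_0,\varsigma)$-admissible spectrum, with probability at least $1-e^{-K}$ over $Q$:

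1. Every local minimum of $\mathcal L$ is global, and has $W=W^*\Pi$ for a signed permutation matrix $\Pi$.
2. At every other critical point with nonzero neurons, the Hessian has a negative eigenvalue.

**Remark 4.3.** No penalty is involved here. The conclusion is unchanged by rescaling the teacher, so the first condition of Definition 4.1 can be replaced by $\sigma_1/\sigma_K\le\kappa_0$.

**Corollary 4.4.** There are absolute constants $c,C>0$ such that, if $W^*$ has i.i.d. $N(0,1/d)$ entries and $K\le cd$, then the conclusions of Theorems 4.2 and 4.5 hold with probability at least $1-Ce^{-cK}$ over $W^*$.

**Theorem 4.5.** In the setting of Theorem 4.2, the following holds with probability at least $1-e^{-K}$ over $Q$. Let $\varepsilon,\delta\in(0,1)$ and $N\ge\mathrm{poly}(d,1+\nu,1/\varepsilon,1/\delta)$. For suitable parameters, with probability at least $1-\delta$, Algorithm 1 stops after $\mathrm{poly}(d,1/\varepsilon,1/\delta)$ gradient steps and

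$$\|\widehat W-W^*\Pi\|_F\le\varepsilon$$

for a permutation matrix $\Pi$.

**Remark 4.6.** Every step uses the same sample, as in Zhang et al. (2018). Their theorem allows any condition number and needs only $\widetilde O(d)$ samples. Ours removes tensor initialization, but restricts the teacher and has a larger polynomial sample size.

## 5 Proof of the Main Theory

We use the functions and constants

$$h(t)=g(t)-\tfrac{t^2}2,\qquad\psi=h'=\arcsin t-t,\qquad\phi=\psi/t,\qquad\omega=t\psi-2h,$$

$$b=\tfrac\pi2-1\approx0.5708,\qquad h_1=h(1)=b-\tfrac12,\qquad a_0=\tfrac1{2b}\approx0.8760.$$

Put $u_i=\sqrt{a_i}\,\theta_i$ and $U=[u_1,\dots,u_K]$, and define $U^*$ likewise. With $H(u,u')=|u|^2|u'|^2h(\cos\angle(u,u'))$, formula (3.2) becomes

$$E=\tfrac14\|UU^\top-U^*U^{*\top}\|_F^2+\tfrac12\sum_{i,k}H(u_i,u_k)-\sum_{i,j}H(u_i,u_j^*)+\text{const}.\tag{5.1}$$

We identify the teacher's span with $\mathbb R^K$ so that $W^*=Q\,\mathrm{diag}(\sigma)Q^\top$.

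**Conventions.** Constants may depend on $\varsigma$. The symbol $o(1)$ denotes a quantity that tends to zero as $\kappa_0\to1$, uniformly in $K$, $d$ and the point considered. For matrices it refers to the spectral norm. Thus $W^*=I+o(1)$.

A point is *$\varepsilon_1$-stationary* if the gradient has norm at most $\varepsilon_1$ and the Hessian is at least $-\varepsilon_1I$. In the three lemmas below, $W$ is $\varepsilon_1$-stationary for $E$ or for $E+2\pi\sum_j\mathcal R(a_j)$, and $\Lambda^{-1}\le a_i\le\Lambda$. A quantity is *negligible* if it is at most $C(K\Lambda)^C\varepsilon_1^c$. We take $\varepsilon_1$ below a sufficiently small inverse polynomial in $K\Lambda$, so that negligible errors can be absorbed in $o(1)$.

**Lemma 5.1.** After a negligible change, $W$ lies in the teacher's span. After relabeling its columns and changing their signs, there is a partition $[K]=\mathcal M\cup\mathcal F$ such that

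$$U=\mathrm{diag}(I_{\mathcal M},\sqrt{a_0}\,O)+o(1).$$

Here $O$ is the orthogonal polar factor of $U_{\mathcal{FF}}$, and $\|O\|_\infty=o(1)$.

We call neurons indexed by $\mathcal M$ *matched* and those indexed by $\mathcal F$ *free*. Only the next lemma uses the randomness of the teacher.

**Lemma 5.2.** With probability at least $1-e^{-K}$ over $Q$, every such $W$ has $\mathcal F=\emptyset$.

**Lemma 5.3.** If $\mathcal F=\emptyset$, then $\|W-W^*\|_F$ is negligible.

*Proof of Theorem 4.2.* The expressions inside the two squares in (3.1) can replace $v$ and $\beta$ as coordinates, so it suffices to consider $E$.

Suppose $w_i=0$. Move it along a unit vector $y$ in the teacher's span that is orthogonal to all other student neurons. The one-sided derivative of $E$ is $-\sum_ja_j^*g(y^\top\theta_j^*)<0$, so the point is not a local minimum. At all other points, apply the three lemmas with $\varepsilon_1=0$. ∎

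*Proof of Theorem 4.5.* Let $\mathcal J=\mathcal L+\sum_j\mathcal R(a_j)$, which is initially at most $5K^2$. On $\{\mathcal J\le6K^2\}$ we have $a_j\ge1/4$. Since $g\ge0$, we also have $|z|\le\mathrm{poly}(K)$ there. By Lemma C.2, on balls of radius $1/8$ centered in this set, $\mathcal J$ and its first two derivatives are $L$-Lipschitz with $L=\mathrm{poly}(K)$.

Each coordinate of $\nabla\widehat{\mathcal L}_N$ is a polynomially bounded combination of empirical means of $\varphi\mathbb 1_A$. Here $\varphi$ is a monomial of degree at most two in $(x,\epsilon)$, at most linear in $\epsilon$, and $A$ is an intersection of at most two halfspaces. By Lemma C.4 and Markov's inequality, with probability $1-\delta/2$,

$$|\nabla\widehat{\mathcal J}-\nabla\mathcal J|\le\Delta:=\frac{\mathrm{poly}(d)(1+\nu)}{\delta\sqrt N}$$

on all these balls.

Set $\eta=1/(20L)$ and $r_2=\min\{\eta\varepsilon_1/2,\,1/(20T)\}$. A step $s$ changes $\mathcal J$ by at most $-|s|^2/(4\eta)+\eta\Delta^2$. Hence, for inverse-polynomially small $r_1$ and $\Delta$, every non-final round decreases $\mathcal J$ by $r_2^2/(8\eta T)$. The iterates stay in the sublevel set, and there are polynomially many rounds.

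We show that a round is unlikely to be final unless $z$ is $\varepsilon_1$-stationary. If $|\nabla\mathcal J(z)|>\varepsilon_1$, the first step has length at least $r_2$. Otherwise, let $-\gamma<-\varepsilon_1$ be the least eigenvalue of $\nabla^2\mathcal J(z)$, with eigenvector $e$. Suppose two starting points differing by $r_0e$ both give final rounds. The difference $D_t$ of their iterates satisfies

$$|D_{t+1}-(I-\eta\nabla^2\mathcal J(z))D_t|\le2\eta Lr_2|D_t|+2\eta\Delta.$$

If $r_0\ge8T\eta\Delta$, induction gives $|D_t-(1+\eta\gamma)^tr_0e|\le\frac12(1+\eta\gamma)^tr_0$. Since $|D_T|\le4r_2$, in all cases

$$r_0\le\bar r:=\max\{8T\eta\Delta,\ 8r_2(1+\eta\varepsilon_1)^{-T}\}.$$

The round is therefore final with probability at most $\bar r\sqrt{\dim z}/r_1$. Choosing $T$ and then $N$ polynomially large makes the total over all rounds at most $\delta/2$.

The last point $z$ is thus $\varepsilon_1$-stationary. By the change of coordinates above, $W$ is $\mathrm{poly}(K)\varepsilon_1$-stationary for the penalized $E$. The lemmas give signs $s$ such that $W\mathrm{diag}(s)$ is negligibly close to a column permutation of $W^*$. By (3.1), $v$ is then negligibly close to $W(s-\mathbf 1)/2$, so the output step finds $s$. Take $\varepsilon_1=1/\mathrm{poly}(K/\varepsilon)$. ∎

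*Proof of Corollary 4.4.* Given the singular values, $Q$ is Haar. The following two events hold with probability $1-Ce^{-cK}$. First, all $\sigma_j$ lie within $2\sqrt{K/d}$ of $1$. Second, the block of $W^{*\top}W^*$ between the first and second halves of the columns has squared Frobenius norm at least $cK^2/d$. The latter is a $\chi^2$ bound, conditional on the first half. The $\sigma_j^2$ then have empirical variance at least $cK/d$, so the spectrum is admissible with an absolute $\varsigma$. ∎

## 6 Conclusions and Future Work

An affine term makes the square loss benign at exact width for random teachers whose width is a constant fraction of the dimension. Our constant $\kappa_0$ is close to $1$ and we have not computed it. In particular, we do not cover the condition number $2$ used in the experiments of Zhang et al. (2018). We also leave open whether Lemma 5.2 holds for every $Q$, and whether $\widetilde O(d)\,\mathrm{poly}(K)$ samples suffice for Algorithm 1.

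## A Proofs of Technical Lemmas in Section 5

### A.1 Proof of Lemma 5.1

Let $\Theta=(\theta_{ji})$ have columns $\theta_i$, let $A=\mathrm{diag}(a_i)$, and let $\rho_{ik}=\theta_i^\top\theta_k$. Define

$$P_i=\sum_{k\ne i}a_k\rho_{ik}^2,\qquad S_i=\sum_{k\ne i}a_k\rho_{ik}\arcsin\rho_{ik},\qquad T_i=\sum_{k\ne i}a_k|\psi(\rho_{ik})|,$$

$$t_i=\sum_jg(\theta_{ji}),\qquad\lambda_i=\theta_i^\top\psi[\theta_i],\qquad\Psi_i=\psi[\theta_i]-\lambda_i\theta_i.$$

Let $M_{ii}=\lambda_i-S_i$ and $M_{ik}=\sqrt{a_ia_k}\arcsin\rho_{ik}$ for $i\ne k$.

**Lemma A.1.** After a negligible change, $W$ lies in the teacher's span and the following hold.

(a) $ba_i+\sum_{k\ne i}a_kg(\rho_{ik})\ge t_i-o(1)$, with equality up to $o(1)$ if $a_i\ge1/2$.

(b) $\sum_{k\ne i}a_k\arcsin(\rho_{ik})\theta_k=S_i\theta_i+\Psi_i+o(1)$.

(c) If $X$ has columns $x_i\perp u_i$, then, reading singular terms as zero,

$$\langle M,X^\top X\rangle+\sum_{i<k}\frac{(x_i^\top u_k+x_k^\top u_i)^2}{\sqrt{1-\rho_{ik}^2}}-\sum_{j,i}\psi'(\theta_{ji})X_{ji}^2\ge-o(1)\|X\|_F^2.$$

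(d) For all $c\in\mathbb R^K$,

$$|Uc|^2-\sum_k(a_k+S_k+T_k-\lambda_k)c_k^2\le c^\top Mc\le|Uc|^2-0.429|c|^2.$$

**Lemma A.2.** We have $a_i\ge0.81$, $S_i\le0.07$, and $S_i+S_i^2\le7.85|\Psi_i|^2+o(1)$. Moreover, $U$ and $U^{-1}$ have bounded norm, and $UM=\psi[\Theta]A^{1/2}+o(1)$.

**Lemma A.3.** If $\theta_{ji}^2\ge0.78$, then $\theta_{ji}^2=1-o(1)$ and the rest of row $j$ has norm $o(1)$.

**Lemma A.4.** In a column with no such entry, all entries are $o(1)$.

*Proof of Lemma 5.1.* By Lemmas A.3 and A.4, we may arrange that $\theta_{kk}=1-o(1)$ for $k\in\mathcal M$ and that all other entries are $o(1)$. Then $\Psi_i$, $S_i$ and $T_i$ are $o(1)$. By Lemma A.1(a), $a_i=1+o(1)$ on $\mathcal M$ and $a_i=a_0+o(1)$ on $\mathcal F$. The Schur test and Lemma A.2 give

$$M=U^\top U-\mathrm{diag}((1-b)I,\,a_0I)+o(1),\qquad UM=\mathrm{diag}(bI,0)+o(1).$$

Since $U^{-1}$ is bounded and $M$ is symmetric, all blocks of $M$ except $M_{\mathcal{MM}}$ are $o(1)$. The second identity then shows that $M_{\mathcal{MM}}$ has bounded inverse and $U_{\mathcal{FM}}=o(1)$. It also gives $U_{\mathcal{MM}}=Y+o(1)$ for the symmetric matrix $Y=bM_{\mathcal{MM}}^{-1}$.

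Hence $Y^3-(1-b)Y-bI=o(1)$. This polynomial is $(t-1)(t^2+t+b)$, whose only real root is $1$, so $Y=I+o(1)$. The first identity now gives $U_{\mathcal{MF}}=o(1)$ and $U_{\mathcal{FF}}^\top U_{\mathcal{FF}}=a_0I+o(1)$. ∎

### A.2 Proof of Lemma 5.2

Suppose $m=|\mathcal F|>0$. Since $\|O\|_\infty=o(1)$, we have $1/m=o(1)$. Let $U_{\mathcal F}$ consist of the free columns, let $\bar a$ be the mean of their $a_i$, and put

$$\Gamma=U_{\mathcal F}^\top U_{\mathcal F}-\bar aI=o(1),\qquad\alpha_i=\Gamma_{ii}.$$

For a matrix $Y$ with columns $y_i$, define

$$\mathcal I_\mu(Y)=\tfrac14\|YY^\top-U^*U^{*\top}\|_F^2+\tfrac\mu2\|Y_{\mathcal F}\|_F^2+\tfrac12\sum_{i,k\in\mathcal M}H(y_i,y_k)-\sum_{i\in\mathcal M,\,j}H(y_i,u_j^*).$$

With $\mu=2h_1\bar a$, formula (5.1) reads

$$E=\mathcal I_\mu(U)+\tfrac{h_1}2|\alpha|^2+\mathcal G+\text{const}.\tag{A.1}$$

Here $\mathcal G$ collects the terms $\pm H$ that join a free student to a different student or to a teacher. All cosines in $\mathcal G$ are $o(1)$.

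Let $Z_1,Z_2,Z_3,Z_4$ be the sums of the fourth powers of these cosines over ordered pairs whose first member is a free student. The second member is, respectively, a free teacher, another free student, a matched student, or a matched teacher. Let $Z$ be the total. Cauchy–Schwarz gives $Z_1\ge1-o(1)$. The squared cosines have bounded row and column sums, so (C.1) gives

$$\|\nabla_U\mathcal G\|_F=o(\sqrt Z).\tag{A.2}$$

**Lemma A.5.** $Z_4\le0.4Z_3+o(Z)$.

**Lemma A.6.** With probability at least $1-e^{-K}$, at every point under consideration we can write $O\Gamma O^\top=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is symmetric with zero diagonal and

$$\|\Gamma_1\|_F^2\ge c_1m\|\Gamma_1\|^2,\qquad\|\Gamma_2\|_F\le0.15|\alpha|+o(\sqrt Z).$$

The constant $c_1>0$ depends only on $\varsigma$.

*Proof of Lemma 5.2.* We test stationarity along the curves $U_{\mathcal F}e^{tJ}$ with $J$ skew-symmetric. These leave $\mathcal I_\mu$ and $\bar a$ unchanged. The tests move each student toward the teachers it already overlaps, while barely changing its norm.

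**The test directions.** For $i,j\in\mathcal F$, let $r_{ji}=\theta_j^{*\top}\theta_i$ and $\gamma_{ji}=(O\Gamma)_{ji}$. The matrix $(r_{ji})$ is $O+o(1)$. Call $(j,i)$ *stiff* if $\gamma_{ji}^2>\|\Gamma\|r_{ji}^2$. In each row and column, the stiff $r_{ji}^2$ sum to at most $\|\Gamma\|$.

Let $R$ keep only the largest stiff $r_{ji}$ of each column, in absolute value. Its rows have disjoint supports, so $\|R\|=o(1)$. Put $B=3O^\top R$ and $\bar\tau=\mathrm{tr}B/m=o(1)$.

Let $v_i$ be the vector with entries $r_{ji}^2\gamma_{ji}/(\sum_{l\text{ stiff}}r_{li}^2\gamma_{li}^2)^{1/2}$ at the stiff positions of column $i$, and zero elsewhere. Take $v_i=0$ if the denominator vanishes. Define

$$\widehat C_i=\mathrm{diag}_j(r_{ji}^2)-v_iv_i^\top.$$

By Cauchy–Schwarz, $v_iv_i^\top$ is dominated by the stiff part of the diagonal matrix. Hence $\widehat C_i\succeq0$, $\mathrm{tr}\,\widehat C_i=1+o(1)$, and $\sum_i\widehat C_i=I+o(1)$. Directly from the definitions,

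$$|v_i|^2\le|Re_i|^2,\qquad\gamma_{\cdot i}^\top\widehat C_i\gamma_{\cdot i}\le\|\Gamma\|\sum_jr_{ji}^4,\qquad\sum_{i,j}r_{ji}^2(\widehat C_i)_{jj}\ge Z_1-\|R\|_4^4.\tag{A.3}$$

Let $s_i$ be half the difference between $\mathrm{sign}\,\alpha_i$ and the mean of these signs. Then $\sum s_i=0$ and $\sum s_i\alpha_i=\|\alpha\|_1/2$. Set

$$C_i=O^\top\Big[0.95\,\widehat C_i+\frac1m\Big(d_iI+B'-\frac{s_i\Gamma_1}{40\|\Gamma_1\|}\Big)\Big]O,$$

omitting the last term if $\Gamma_1=0$. The scalars $d_i$ and the traceless symmetric matrix $B'$ are determined by

$$\mathrm{tr}\,C_i=1-\bar\tau,\qquad\sum_iC_i=I-\tfrac12(B+B^\top).$$

Thus $d_i=0.05+o(1)$ and $B'=o(1)$, so the matrix in parentheses lies between $0$ and $0.1I$. It follows that $C_i\succeq0$, $\|C_i\|=o(1)$, and

$$\sum_i\|C_i\|_F^2\le1.11Z_1,\qquad\sum_i|C_ie_i|^2=o(Z),\qquad\sum_i(\Gamma C_i\Gamma)_{ii}=o(Z).\tag{A.4}$$

The second bound uses (A.3), $\|O\|_\infty=o(1)$, and the fact that the stiff part of each column of $O$ has norm $o(1)$. The third uses (A.3). We also have

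$$\Big\|\sum_i\alpha_iC_i\Big\|_F^2\le\sum_{i,k}\alpha_i^2\langle C_i,C_k\rangle\le(1+o(1))|\alpha|^2.\tag{A.5}$$

For each $i$, draw $\xi\sim N(0,C_i)$ and let $J=\xi e_i^\top-e_i\xi^\top$. Write $\mathbb S$ for the expectation summed over $i$. Put $J_0=(B-B^\top)/2$ and

$$\mathcal D=\mathbb S\,\partial_J^2+\partial_{J_0}.$$

Stationarity gives $\mathcal DE\ge-o(1)$. We will contradict this.

**Basic estimates.** For any function $f$ of $U_{\mathcal F}$,

$$\mathcal Df=\langle\nabla f,U_{\mathcal F}D\rangle+\mathbb S\,\nabla^2f[U_{\mathcal F}J,U_{\mathcal F}J],$$

where

$$D=\mathbb SJ^2+J_0=-(2-\bar\tau)I+B+D',\qquad D'=\sum_i(C_ie_ie_i^\top+e_ie_i^\top C_i).$$

By (A.4), $\|D'\|_F=o(\sqrt Z)$. Since $Je_k=\delta_{ik}\xi-\xi_ke_i$,

$$\mathbb S(Je_k)(Je_k)^\top=C_k+\mathrm{diag}_i((C_i)_{kk})-C_ke_ke_k^\top-e_ke_k^\top C_k.\tag{A.6}$$

This matrix has trace $2+o(1)$. As $\dot a_k=2(\Gamma J)_{kk}$, we obtain $\mathbb S|\dot u_k|^2=2a_0+o(1)$ and $\mathbb S\,\dot a_k^2=o(1)$.

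Finally, if $P=o(1)$ and $\sum t_{lk}^4\le Z$, then

$$\sum_{l,k}t_{lk}^2\,\mathbb S(PJ)_{lk}^2\le2\sum_{l,i}t_{li}^2(PC_iP^\top)_{ll}+2\sum_{l,k,i}t_{lk}^2P_{li}^2(C_i)_{kk}=o(Z).\tag{A.7}$$

Indeed, each sum on the right is at most $\sqrt Z\,\|P\|^2(\sum\|C_i\|_F^2)^{1/2}$, by Cauchy–Schwarz and the Schur test.

**Bounding $\mathcal{DG}$.** We use (C.1) and (C.2), with $h(t)\sim t^4/24$ and $\omega(t)\sim2h(t)$ for small $t$. There are five contributions.

1. The drift $-(2-\bar\tau)I$ and the terms $-\omega a'|x|^2$ each give $-(4+o(1))H$ per free argument of $H$. Their total is $\frac{a_0}3(Z_1-a_0Z_2-Z_3+Z_4)+o(Z)$. The drift $D'$ adds $o(Z)$ by (A.2).

2. The drift $B$ moves student $i$ along $3R_{ji}U_{\mathcal F}O^\top e_j$, where $R_{ji}$ is its retained entry. The inner products of $U_{\mathcal F}O^\top e_j$ with all students and teachers other than $u_j^*$ form a vector of $4$-norm $o(1)$. By Hölder's inequality these neurons, and the $\omega$ term of (C.1), contribute $o(Z)$. The teachers $u_j^*$ contribute $-\frac{a_0}2\|R\|_4^4+o(Z)$.

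3. The terms $\psi(t)x^\top x'$ occur only for two free students $k\ne l$. With $G=\bar aI+\Gamma$,
$$\mathbb S\,\dot u_k^\top\dot u_l=-\tfrac{\bar a}2(B+B^\top)_{kl}+\Big(\sum_i\alpha_iC_i\Big)_{kl}-(C_kGe_k)_l-(C_lGe_l)_k.$$
We have $\|B\|_4^4=o(Z)$. The other three matrices have Frobenius norm $O(|\alpha|+\sqrt Z)$, while $\sum\psi(t)^2=o(Z)$. The contribution is $o(Z+|\alpha|^2)$.

4. For two students, $|\mathsf R|\le C(t^2\dot G^2+t^4\dot a^2+t^4\dot a'^2)$. The velocities $\dot G$ are entries of $U_{\mathcal M}^\top U_{\mathcal F}J$ or of $\Gamma J-J\Gamma$. By (A.7) the contribution is $o(Z)$.

5. For a student and a teacher, $\mathsf R\ge0$, and it enters with a minus sign. We discard the matched teachers. For free teachers, $\mathsf R\ge\frac{t^2}6\dot G^2+\frac{t^2}3(\dot G-O(t\dot a))^2$ and $\dot G=(\sqrt{a_0}O+P)J$ with $P=o(1)$. We remove $P$ by (A.7) and keep only column $i$ of the $i$-th test, where $(OJ)_{ji}=(O\xi)_j-O_{ji}\xi_i$. The last term costs $o(Z)$ by (A.4). By (A.3), the contribution is at most $-0.95\frac{a_0}2(Z_1-\|R\|_4^4)+o(Z)$.

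Adding these gives

$$\mathcal{DG}\le-0.124Z_1-0.255Z_2-\tfrac{a_0}3(Z_3-Z_4)+o(Z+|\alpha|^2).\tag{A.8}$$

**Bounding $\mathcal D|\alpha|^2$.** We have

$$\tfrac12\mathcal D|\alpha|^2=\sum_k\mathbb S\,\dot a_k^2+\sum_k\alpha_k\mathcal Da_k.$$

In the $i$-th test, $\dot a_i=2(\Gamma\xi)_i-2\alpha_i\xi_i$, and $\dot a_k=-2\Gamma_{ik}\xi_k$ for $k\ne i$. So (A.4) gives

$$h_1\sum_k\mathbb S\,\dot a_k^2\le4h_1a_0^2\sqrt{1.11Z_1Z_2}+o(Z+|\alpha|^2)\le0.08Z_1+0.17Z_2+o(Z+|\alpha|^2).\tag{A.9}$$

Next, $\mathcal Da_k=2(\Gamma D)_{kk}+2\,\mathbb S(Je_k)^\top\Gamma Je_k$. Apply (A.6), and the Schur test to the matrix $((C_i)_{kk})_{i,k}$, to get

$$\sum_k\alpha_k\mathcal Da_k\le-2|\alpha|^2+2\sum_k\alpha_k\big[(\Gamma B)_{kk}+\langle\Gamma,C_k\rangle\big]+o(Z+|\alpha|^2).$$

Split $O\Gamma O^\top$ as in Lemma A.6. By (A.5), $\Gamma_2$ contributes at most $(1+o(1))|\alpha|\|\Gamma_2\|_F$ to the sum over $k$. Since $\Gamma_1$ has zero diagonal, its contribution to the $k$-th bracket is

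$$-\frac{s_k\|\Gamma_1\|_F^2}{40m\|\Gamma_1\|}+o(\|\Gamma_1\|).$$

Its contribution to the sum is therefore at most $(o(1)-c_1/80)\|\Gamma_1\|\|\alpha\|_1\le0$. Hence

$$\sum_k\alpha_k\mathcal Da_k\le-|\alpha|^2+o(Z).\tag{A.10}$$

Combining (A.8)–(A.10) with Lemma A.5 gives $\mathcal DE\le-c(Z+|\alpha|^2)$ for an absolute $c>0$. Since $Z\ge1-o(1)$, this contradicts stationarity. ∎

### A.3 Proof of Lemma 5.3

Let $\mathcal Y$ be the space of $K\times K$ matrices with symmetric $\mathcal{FF}$ block. Put $Y^0=\mathrm{diag}(I,\sqrt{a_0}I)$ and $\mu_0=2h_1a_0=1-a_0$.

**Lemma A.7.** Let $\mathsf F(X,W^*)$ be the gradient of $X\mapsto\mathcal I_\mu(Y^0+X)$ on $\mathcal Y$. If $X$, $W^*-I$ and $\mu-\mu_0$ are $o(1)$, then its derivatives in $X$ and in $W^*$ are within $o(1)$ of fixed bounded linear maps $\mathcal H$ and $\mathcal B$, as operators for the Frobenius norm. Moreover, $\mathcal H\succeq\mu_0I$, and $\mathcal H$ acts on the $\mathcal{FF}$ block as multiplication by $2a_0$. For symmetric $Y$ and distinct $j,k\in\mathcal F$, we have $(\mathcal BY)_{jk}=-2\sqrt{a_0}\,Y_{jk}$.

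*Proof of Lemma 5.3.* If $\mathcal F=\emptyset$, then $\mathcal I_\mu=E$ up to a constant. By Lemma A.7, $E$ is strongly convex on the segment from $U^*$ to $U$. Since $\nabla E(U^*)=0$, we get $\|U-U^*\|_F\le C\|\nabla_UE\|_F$, which is negligible. ∎

## B Proofs of Auxiliary Lemmas in Appendix A

The scalar facts in Lemma C.1 are used throughout.

### B.1 Proof of Lemma A.1

**Reduction to the span.** Let $z'$ be a unit vector orthogonal to the span. Put $c=W^\top z'$ and $B=W^*\arcsin[\Theta^{*\top}\Theta]$. For a unit vector $z$ in the span, rotate all students with generator $zz'^\top-z'z^\top$. Only the second sum in (3.2) changes. Since $g''\ge1$,

$$E'=-z^\top Bc,\qquad E''\le-\frac{|c|^2}{2\Lambda}+z^\top BW^\top z.$$

Thus $Bc$ is negligible. The map $B$ goes between spaces of dimension $K$, so if $c\ne0$, some unit $z$ has $|B^\top z|\le|Bc|/|c|$. It follows that $|c|^3$ is negligible. We project $W$ onto the span. By Lemma C.2 this changes the gradient and Hessian negligibly.

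**Stationarity conditions.** On the unit sphere, the function

$$\theta\mapsto\sum_ja_j^*g(\theta^\top\theta_j^*)-\sum_jg(e_j^\top\theta)\tag{B.1}$$

has value, gradient and Hessian $o(1)$. Indeed, at most one coordinate of $\theta$ exceeds $0.8$ in absolute value, and Lemma C.2 handles that term. For the others, use $\Theta^*=I+o(1)$, the smoothness of $g$ on $[-0.9,0.9]$, and $g(0)=g'(0)=0$.

We may therefore differentiate (3.2) as if $W^*=I$. The radial derivative gives (a), because $\mathcal R'\le0$. The angular derivative gives (b). For (c), move each $\theta_i$ along a great circle with velocity $\xi_i=x_i/\sqrt{a_i}$, and use $\ddot\rho_{ik}=2\xi_i^\top\xi_k-\rho_{ik}(|\xi_i|^2+|\xi_k|^2)$.

For (d), the matrix $M-U^\top U$ has diagonal entries $\lambda_k-S_k-a_k$ and off-diagonal entries $\sqrt{a_ka_l}\,\psi(\rho_{kl})$. The off-diagonal part of its quadratic form is at most $\sum_kT_kc_k^2$ in absolute value. By (a) and Lemma C.1(b,c),

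$$a_k+S_k-T_k-\lambda_k\ge t_k/b-\lambda_k-o(1)\ge1-b-o(1)>0.429.\qquad∎$$

### B.2 Proof of Lemma A.2

Lemma A.1(a) gives $a_i\le1+o(1)$ and

$$a_i\ge t_i/b-a_0S_i-o(1)\ge a_0(1-S_i)-o(1).\tag{B.2}$$

Fix $i$ and drop it from the notation. Let $r$ be the largest absolute entry of $\theta$, and $s=\sqrt{1-r^2}$. Then $|\Psi|^2\le\lambda(\phi(r)-\lambda)$ and $\lambda\ge r^2\phi(r)$. Hence

$$|\Psi|\le\phi(r)/2,\qquad|\Psi|\le s\psi(r)\ \text{ if }r^2\ge\tfrac12,\qquad|\Psi|\le0.0973.\tag{B.3}$$

Let $c_k=\sqrt{a_k}\arcsin\rho_{ik}$ for $k\ne i$, and $c_i=-S/\sqrt a$. By Lemma A.1(b),

$$Uc=\Psi+o(1),\qquad|c|^2\ge S+S^2/a.\tag{B.4}$$

**A first bound on $S$.** Suppose $S>0.4$. Choose a unit vector $y$ orthogonal to all other students, with $\tau=y^\top\theta\ge0$. Then (B.4) gives $\tau S\le0.1$. Also $\sqrt{1-\rho_{ik}^2}\ge\tau$.

Apply Lemma A.1(c) to $X=yc^\top-\tau c_i\theta e_i^\top$. The first term is at most $c^\top Mc+2\tau^2S|c|^2$. The second involves only pairs containing $i$, and Cauchy–Schwarz bounds it by $\tau(a+P)|c|^2$. Using Lemma A.1(d) and dividing by $|c|^2$,

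$$0.429\le\frac{0.01}S+2\tau^2S+\tau(1+S)+o(1)\le0.1+\frac{0.13}S+o(1).$$

This is false for $S>0.4$. So all $S_i\le0.4$ and all $a_i\ge0.52$. In particular, the penalty is inactive.

**Conditioning.** Let $\underline\sigma$ be the least singular value of $U$, with unit left and right singular vectors $z$ and $c'$. Differentiate (5.1) twice along $U+tzc'^\top$, using (C.2), (B.1) and the equality in Lemma A.1(a). Discard the nonnegative teacher terms $\mathsf R$. With $G=U^\top U$, we get

$$-o(1)\le c'^\top Mc'+\tfrac12\|\dot G\|_F^2+h_1\sum_k\dot G_{kk}^2+\sum_{k<l}\mathsf R_{kl},\qquad\|\dot G\|_F^2=4\underline\sigma^2.$$

Since $\omega(t)\le t^2(\psi'-\phi)(t)$, formula (C.2) gives

$$\mathsf R_{kl}\le\psi'(\rho_{kl})\Big[2\dot G_{kl}^2+\rho_{kl}^2\Big(\frac{a_l}{a_k}\dot G_{kk}^2+\frac{a_k}{a_l}\dot G_{ll}^2\Big)\Big].$$

Let $\bar\psi=\max_{k\ne l}\psi'(\rho_{kl})$. By Lemma A.1(d), $(1+4w)\underline\sigma^2\ge0.429-o(1)$, where

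$$w=\max\Big\{\tfrac12+\bar\psi,\ b+\bar\psi\max_k\frac{S_k}{a_k}\Big\}.$$

Also $S+S^2\le|\Psi|^2/\underline\sigma^2+o(1)$ by (B.4). We apply these bounds twice.

- Initially $\rho\arcsin\rho\le0.4/0.52$, so $|\rho|\le0.82$ and $w\le1.25$. This gives $S\le0.12$ and $a\ge0.77$.
- Now $\rho^2\le0.156$, so $w\le0.589$ and $\underline\sigma^{-2}\le7.85$. This gives $S\le0.07$ and $a\ge0.81$.

We record some consequences. With $S'=\sum_{k\ne i}a_k\rho_{ik}^2/\sqrt{1-\rho_{ik}^2}$,

$$|\rho_{ik}|\le0.295,\qquad P\ge0.985S,\qquad T\le0.0505S,\qquad S'-S\le0.45S^2.\tag{B.5}$$

**The matrix equation.** The angular conditions for the true teacher read

$$U(M+I+o(1))=U^*U^{*\top}U+W^*\psi[\Theta^{*\top}\Theta]A^{1/2}+o(1).$$

The Schur test gives $M=U^\top U+O(1)$ and $\|\psi[\Theta^{*\top}\Theta]\|\le C\|U\|$. Thus $\|U\|^3\le C\|U\|$, and $U$ is bounded. Finally, $|\psi(t)-\psi(t')|\le C(|t|+|t'|)^{3/2}|t-t'|^{1/2}$. Hölder's inequality and the Schur test then give $\psi[\Theta^{*\top}\Theta]=\psi[\Theta]+o(1)$. ∎

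### B.3 Proof of Lemma A.3

The following notation is shared with the next proof. Let $r=\theta_{ji}>0$ be the largest absolute entry of column $i$, and $s=\sqrt{1-r^2}$. Let $\bar q=U^\top e_j$, and let $q$ be $\bar q$ with its $i$-th entry set to zero. Put

$$V=|q|^2,\qquad f=\frac1a\sum_k\phi(\theta_{jk})q_k^2,\qquad\lambda^\circ=\lambda-r^2\phi(r),\qquad\chi=\phi(r)-\lambda,\qquad n=S+\chi.$$

By Lemma A.2, $M\bar q=(\phi(\theta_{jk})\bar q_k)_k+o(1)$. Consequently,

$$(Mq)_i=\sqrt a\,rn+o(1),\qquad q^\top Mq=af-ar^2n+o(1).\tag{B.6}$$

Lemma A.1(d) also gives

$$|\bar q|^4\le|U\bar q|^2\le\sum_kD_k\bar q_k^2+o(1),\qquad D_k=a_k+S_k+T_k-\lambda_k+\phi(\theta_{jk}).\tag{B.7}$$

Use $a_k\le t_k/b-a_0P_k+o(1)$, (B.5), and Lemma C.1(b,d). With $t=\theta_{jk}$,

$$D_k\le a_0+0.188S_k+(1-t^2)\phi(t)+h(t)/b+o(1)\le0.948+h(t)/b.\tag{B.8}$$

**Bounding the row.** Now let $s^2\le0.22$. By (B.5), $\theta_{jk}^2\le0.51$ for $k\ne i$, so $D_k\le0.971$. On the other hand, $D_i\ge g(r)/(br^2)-o(1)\ge0.954$. Then (B.7) gives $ar^2+V\le D_i+0.018V+o(1)$, and hence

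$$V\le1.02as^2+1.08n+o(1).\tag{B.9}$$

By (B.2), $a\ge0.876$. Also $s^2(\phi(r)-\phi(s))\le\chi\le s^2\phi(r)$. Since $\theta_{jk}^2\le V/0.81$ for $k\ne i$, we obtain

$$0.18s^2\le n\le0.122,\qquad f\le\bar f(n)+o(1),$$

where

$$\bar f(n)=(1.02s^2+1.24n)\,\phi\Big(\sqrt{1.26s^2+1.34n}\Big).$$

**The test.** Take $y$ and $\tau$ as in Appendix B.2, and let

$$X=\sqrt a\,\tau(e_j-r\theta)e_i^\top-yq^\top.$$

By (B.6), the first term of Lemma A.1(c), divided by $a$, is

$$\tau^2s^2(\lambda-S)-2\tau(y_j-r\tau)rn+f-r^2n+o(1).$$

The second term is $a\tau^2r^2S'$. Since $\psi'\ge3\phi$, the subtracted sum is at least $a\tau^2(s^3(1-s)+3r^2\lambda^\circ)+3ay_j^2f$.

Write $y=\tau\theta-\zeta(e_j-r\theta)/s+y'$ with $y'\perp\theta,e_j$. Using $s^2\lambda-r^2\chi=\lambda^\circ$ and (B.5), we get

$$-o(1)\le\tau^2\big[s^2\chi+0.45S^2-s^3(1-s)\big]+\mathcal Q(f,n),\tag{B.10}$$

where

$$\mathcal Q(f,n)=f\big[\tau^2+\zeta^2+|y'|^2-3(r\tau-s\zeta)^2\big]-n\big[(s\tau-r\zeta)^2+r^2|y'|^2\big].$$

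For the bracket in (B.10), we have $s^2\chi\le0.111s^3$ and

$$0.45S^2\le0.45\sqrt{0.07}\,(7.85s^2\psi(r)^2)^{3/2}+o(1)\le2.62s^3\psi(r)^3+o(1).$$

The function $s+2.62\psi(r)^3$ is convex in $s$, and is at most $0.491$ at $s=0$ and at $s^2=0.22$. So the bracket is at most $-0.39s^3+o(1)$.

If $x=f/n<r^2$, then $\mathcal Q$ is negative definite in $(\zeta,y')$. Its maximum over these variables is

$$2f\,\frac{x-1+6r^2s^2}{r^2-(1-3s^2)x}\,\tau^2.\tag{B.11}$$

Since $\bar f$ is convex, $\mathcal Q(f,n)$ is bounded, up to $o(1)$, by its value in one of three cases.

- If $f=0$ and $n=0.18s^2$, then (B.11) is zero.
- If $n=0.18s^2$ and $f=\bar f(n)$, then $f\le0.0179(s^2/0.22)^2$ and $x\le0.452$. The denominator is at least $0.548$, so (B.11) is at most $0.31s^3\tau^2$.
- If $n=0.122$ and $f=\bar f(n)$, then $f\le0.0352$ and $x\le0.289$. The denominator is at least $0.681$. The ratio $(6r^2s^2-0.711)/s^3$ increases on $s^2\le0.22$, so (B.11) is at most $0.32s^3\tau^2$.

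In each case, $\mathcal Q-0.39s^3\tau^2$ is a negative definite form in the unit vector $y$, uniformly for $s$ bounded away from zero. So (B.10) forces $s=o(1)$. Then $n=o(1)$, and (B.9) gives $V=o(1)$. ∎

### B.4 Proof of Lemma A.4

Let $r=\theta_{ji}$ be the largest absolute entry over all the columns in question, and suppose it is bounded away from zero. By Lemma A.3 it is also the largest in its row. Let $p$ be $U^\top\theta$ with its $i$-th entry set to zero.

Apply Lemma A.1(c) to the rotation $X=(e_j\theta^\top-\theta e_j^\top)U$. The second term vanishes. The first equals

$$a\lambda^\circ+\sum_k\phi(\theta_{jk})(q_k^2-2rq_kp_k)+C_*+o(1),\qquad C_*=aS+p^\top Mp.$$

The subtracted sum is at least $as^3(1-s)+3ar^2\lambda^\circ+3\sum_k\phi(\theta_{jk})(p_k-rq_k)^2$. Maximizing the $k$-th summand over $p_k$ gives

$$s^3(1-s)\le(1-3r^2)\lambda^\circ+(1-\tfrac53r^2)f+C_*/a+o(1).\tag{B.12}$$

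We next bound $C_*$. By Lemma A.1(a,b),

$$a\le0.955-a_0P,\qquad|Up|^2\le P^2+(|\Psi|+T)^2+o(1).$$

Lemma A.1(d), Lemma A.2 and (B.5) now give

$$C_*\le0.533(S+S^2)+(|\Psi|+0.0505S)^2+o(1)\le5.27|\Psi|^2+o(1).$$

If $r^2\ge0.6$, then (B.12) and (B.3) imply $as(1-s)\le5.27\psi(r)^2+o(1)$. This fails on both of the following ranges.

- For $r^2\in[0.7,0.78]$, (B.2) gives $a\ge0.861$. The left side exceeds $0.213$ and the right side is below $0.210$.
- For $r^2\in[0.6,0.7]$, the left side exceeds $0.18$ and the right side is below $0.13$.

Finally, let $r^2\le0.6$. Then $C_*/a\le0.24\phi(r)$ and $\lambda^\circ\le s^2\phi(r)$. By (B.7) and (B.8), $f\le(1.25-r^2)\phi(r)$. Also $s^3(1-s)=s^4\psi'(r)\ge3s^4\phi(r)$. Dividing (B.12) by $\phi(r)$ gives

$$3s^4\le s^4\,\mathbb 1\{r^2\le1/3\}+1.25s^4+0.24+o(1).$$

This is false both for $r^2\le1/3$ and for $1/3<r^2\le0.6$. ∎

### B.5 Proof of Lemma A.5

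Let $L=UU^\top-U^*U^{*\top}$. For $i\in\mathcal F$ and $k\in\mathcal M$, formula (C.1) puts the first-order conditions in the form

$$Lu_i+2h_1a_iu_i=f_i,$$

$$Lu_k+b_ku_k-b_k'u_k^*+\sum_{l\in\mathcal M\setminus k}N_{lk}u_l-\sum_{j\ne k}N_{jk}'u_j^*=f_k.$$

Here $b_k,b_k'=b+o(1)$, and the absolute row and column sums of $N$ and $N'$ are $o(1)$. By (A.2), $\sum_l|f_l|^2=o(Z)$. Each $|f_l|$ is also $o(1)$.

Pair the second equation with $u_i$, pair the first with $u_k$, and subtract. Since $L$ is symmetric,

$$(b_k-2h_1a_i)\,u_k^\top u_i-b_k'\,u_k^{*\top}u_i=\mathcal E_{ki},\qquad\|\mathcal E\|_4^4=o(Z).$$

For the last bound, $N$ and $N'$ have norm $o(1)$ on $\ell_4$, and the terms coming from $f$ have bounded entries and squared Frobenius norm $o(Z)$. The claim follows from $(1-\mu_0/b)^4<0.38$. ∎

### B.6 Proof of Lemma A.6

We compare $O\Gamma O^\top$ with a matrix that depends only on the teacher, $\mathcal F$ and $\mu$.

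**The comparison matrix.** Let $X=U\,\mathrm{diag}(I,O^\top)-Y^0$, which lies in $\mathcal Y$. By Lemma 5.1 there is a deterministic $\delta_0=o(1)$ bounding $\|X\|$ and $|\mu-\mu_0|$. Let $\mathsf P$ be the metric projection of $\mathcal Y$ onto the convex set $\{\|X'\|\le\delta_0\}$. By Lemma A.7,

$$\mathcal N(X',W^*)=\mathsf F(\mathsf PX',W^*)-\mathcal H\mathsf PX'-\mathcal BW^*$$

is $o(1)$-Lipschitz in both arguments. By the contraction principle, the equation

$$\mathcal HX'+\mathcal BW^*+\mathcal N(X',W^*)=0$$

has a unique solution $X^\circ$. Define

$$\Phi(X')=2\sqrt{a_0}\,X'_{\mathcal{FF}}+\big((\mathsf PX')^\top\mathsf PX'\big)_{\mathcal{FF}},\qquad\Phi^\circ=\Phi(X^\circ).$$

Then $\Phi^\circ$ is $O(1)$-Lipschitz in $W^*$. For $j\ne k$, the function $\Phi^\circ_{jk}-2W^*_{jk}$ is $o(1)$-Lipschitz.

At the actual point, $\Phi(X)$ differs from $O\Gamma O^\top$ by a multiple of $I$. The function $\mathcal I_\mu$ is invariant under right rotations of the free columns. So (A.1), (A.2) and stationarity give

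$$\|\mathsf F(X,W^*)\|_F\le(2h_1\sqrt{a_0}+o(1))|\alpha|+o(\sqrt Z).$$

The difference $X-X^\circ$ equals $\mathcal H^{-1}\mathsf F(X,W^*)$ up to relative error $o(1)$ in Frobenius norm. Hence

$$\|\Phi(X)-\Phi^\circ\|_F\le(2h_1+o(1))|\alpha|+o(\sqrt Z).\tag{B.13}$$

Put $\ell=\sigma_1-\sigma_K$. If $\ell>0$, we may round $\mu$ to a grid of spacing $\ell/\sqrt K$, since this changes $\mathsf F$ by only $O(\ell)$.

**Concentration.** Fix $\mathcal F$ with $m\ge2$, and fix $\mu$. The construction commutes with conjugation by signed permutations of $\mathcal F$, and these preserve the law of $W^*$. So $\mathbb E\Phi^\circ$ is a multiple of $I$. If $\ell=0$, then $\Phi^\circ$ is deterministic and we take $\Gamma_1=0$.

Otherwise, let $\Xi=\Phi^\circ-\mathbb E\Phi^\circ$, and let $\Xi'$ be its off-diagonal part. We may take $Q\in SO(K)$. The map $Q\mapsto W^*$ is $2\ell$-Lipschitz, so Lemma C.3 and a net of the unit sphere of $\mathbb R^m$ give

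$$\mathbb E\|\Xi-\Xi'\|_F^2\le C\ell^2,\qquad\mathbb E\|\Xi'\|^4\le C(\ell^2m/K)^2.$$

For $j\ne k$, the second moment of $W^*_{jk}$ equals the empirical variance of the $\sigma_l$ times $K/((K-1)(K+2))$. It is thus at least $\varsigma^2\ell^2/(K+2)$. The variance of $\Phi_{jk}^\circ-2W_{jk}^*$ is $o(\ell^2/K)$. Hence

$$\mathbb E\|\Xi'\|_F^2\ge c\,\ell^2m^2/K.$$

By the Paley–Zygmund and Markov inequalities, with probability bounded below we have both $\|\Xi'\|_F^2\ge c_1m\|\Xi'\|^2$ and $\|\Xi-\Xi'\|_F\le C\ell$.

Consider the Frobenius distance from $\Phi^\circ$ to the set of matrices $tI+\Gamma_1$, with $\Gamma_1$ as in the lemma. This distance is $C\ell$-Lipschitz in $Q$, and is at most $C\ell$ with probability bounded below. By Lemma C.3, it exceeds $\sqrt\ell$ with probability at most $2e^{-cK/\ell}$.

A union bound over $2^K$ sets $\mathcal F$ and $C\sqrt K/\ell$ values of $\mu$ leaves failure probability at most $e^{-K}$. Combine this with (B.13), take traceless parts, and use $2h_1<0.15$. ∎

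### B.7 Proof of Lemma A.7

Let $\mathcal H$ and $\mathcal B$ be the derivatives at $X=0$, $W^*=I$, $\mu=\mu_0$. The second derivatives of the first two terms of $\mathcal I_\mu$ depend continuously on the arguments in spectral norm, uniformly in $K$. The terms $H(y_i,y_i)$ and $H(y_i,u_i^*)$ involve one column each, so Lemma C.2 applies to them.

Every other term $H$ has Hessian of size $O(t^2)$, where $t$ is its cosine. These squared cosines have row and column sums $o(1)$, so their total Hessian is $o(1)$.

At the base point, (C.2) gives

$$\begin{aligned}\langle X,\mathcal HX\rangle={}&\tfrac12\|X_{\mathcal{MM}}+X_{\mathcal{MM}}^\top\|_F^2+b\sum_{j\ne k\in\mathcal M}X_{jk}^2+4h_1\sum_{k\in\mathcal M}X_{kk}^2+2a_0\|X_{\mathcal{FF}}\|_F^2\\&+\|X_{\mathcal{FM}}+\sqrt{a_0}X_{\mathcal{MF}}^\top\|_F^2+(b-\mu_0)\|X_{\mathcal{FM}}\|_F^2+\mu_0\|X_{\mathcal{MF}}\|_F^2.\end{aligned}$$

This proves the claims about $\mathcal H$. The formula for $\mathcal B$ follows by differentiating $-U^*U^{*\top}Y^0$. ∎

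## C Additional Lemmas

**Lemma C.1.** Let $t,r\in[0,1]$ and $s=\sqrt{1-r^2}$.

(a) The functions $g/t^2$, $h$, $\phi$ and $\psi'-\phi$ are power series in $t^2$ with nonnegative coefficients. Also $t^2/2\le g\le\frac12t\arcsin t$, $\psi'\ge3\phi\ge t^2/2$, and $0\le\omega\le t^2\phi$.

(b) The function $g(t)/(bt^2)-\phi(t)$ decreases from $a_0$ to $1-b$.

(c) $t\arcsin t-g(t)/b-\psi(t)\ge0$.

(d) The function $\psi(r)$ is convex in $s$. Also $s\psi(r)\le0.0973$ and $s^2\phi(r)\le0.058$.

*Proof.* Parts (a) and (b) follow term by term from the series of $\arcsin$.

The function in (c) vanishes at $0$ and $1$. At $t=\cos\vartheta$, its derivative is $1-\tan(\vartheta/2)-(1/b-1)(\pi/2-\vartheta)$. This is concave in $\vartheta$, zero at $t=0$, and positive for small $t>0$. So the function first increases and then decreases.

For (d), $d\psi(r)/ds=-\sqrt{(1-s)/(1+s)}$ is increasing. The function $s\psi(r)$ has one interior critical point, near $s=0.381$, with value $0.09729$. The function $s^2\phi(r)$ is concave in $r^2$, with maximum $0.0576$ near $r^2=0.6$. ∎

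**Lemma C.2.** The function $|w||w'|g(\cos\angle(w,w'))$ is $C^2$ for nonzero arguments. Its Hessian is locally Lipschitz, with dimension-free constants polynomial in the norms and their inverses. The same holds for $H$. With $a=|u|^2$, $a'=|u'|^2$, $G=u^\top u'$ and $t=G/\sqrt{aa'}$,

$$\nabla_uH=\sqrt{aa'}\,\psi(t)u'-a'\omega(t)u.\tag{C.1}$$

Along a line with velocity $(x,x')$,

$$\begin{aligned}\ddot H&=2\sqrt{aa'}\,\psi(t)\,x^\top x'-\omega(t)(a'|x|^2+a|x'|^2)+\mathsf R,\\\mathsf R&=\phi(t)\dot G^2+(\psi'-\phi)(t)\Big(\dot G-\frac G2\Big(\frac{\dot a}a+\frac{\dot a'}{a'}\Big)\Big)^2-\omega(t)\dot a\dot a'.\end{aligned}\tag{C.2}$$

*Proof.* We have $g(\cos\vartheta)=\frac\pi2\cos\vartheta-1+(\sin\vartheta-\vartheta\cos\vartheta)$. Near $\vartheta=0$, the last term is $|\theta-\theta'|^3$ times a smooth function of $|\theta-\theta'|^2$. The case $\vartheta=\pi$ follows by evenness. This proves the regularity, and the formulas follow from the chain rule. ∎

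**Lemma C.3** (Gromov–Milman; see Meckes, 2019). If $f$ is $L$-Lipschitz on $SO(K)$ for the Frobenius norm and $Q$ is Haar, then

$$\mathbb P(|f(Q)-\mathbb Ef|\ge t)\le2e^{-cKt^2/L^2}.$$

**Lemma C.4** (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). For a class $\mathcal A$ of sets of VC dimension $D$, a square-integrable function $\varphi$, and i.i.d. samples $Z_i$,

$$\mathbb E\sup_{A\in\mathcal A}\Big|\frac1N\sum_{i=1}^N(\varphi\mathbb 1_A)(Z_i)-\mathbb E\,\varphi\mathbb 1_A\Big|\le C\|\varphi\|_{L^2}\sqrt{D/N}.$$
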